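# On the Axiomatizability of the Chatterjee Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

The distance induced by the Chatterjee correlation coefficient is known to violate the triangle inequality. We ask which axioms it satisfies instead, and we prove that they cannot be listed. For every sufficiently large $m$, the set of $m\times m$ matrices of pairwise (asymmetric, population) Chatterjee coefficients is not a Borel set, and the set of its rational points is not hyperarithmetical. Both statements remain true when all marginals are required to be continuous.

*Keywords:* Triangle inequality, Correlation matrix, Analytic set, Wang tiles

## 1 Introduction

A table of pairwise correlations cannot be filled in at will. The constraints among its entries are what allow one to infer something about a pair of variables from other pairs. For the classical coefficients, these constraints can be written as a countable list of linear inequalities.

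Let $X,Y$ be real random variables, with $Y$ non-constant and with distribution function $F_Y$. The *Chatterjee correlation coefficient* (Dette et al., 2013; Chatterjee, 2021) is

$$\xi(X,Y)=\frac{\int \operatorname{Var}\left[\mathrm E[\mathbf 1_{\{Y\ge t\}}\mid X]\right]dF_Y(t)}{\int \operatorname{Var}\left[\mathbf 1_{\{Y\ge t\}}\right]dF_Y(t)}. \tag{1}$$

It lies in $[0,1]$. It equals $0$ exactly under independence, and $1$ exactly when $Y$ is a measurable function of $X$ (Chatterjee, 2021, Theorem 1.1).

Chierichetti et al. (2025) showed that the distance $d=1-\xi$ violates the triangle inequality, as do several of its symmetrizations. Some constraints survive, however. If $d(X,Y)=0$, then $d(X,Z)\le d(Y,Z)$, which is a form of data processing (Chatterjee and Vidyasagar, 2024). If $d(X,Y)=1$, then $d(X,Z)+d(Y,Z)\ge1$, by orthogonality. This raises the question studied here: *what is the complete list of axioms that replaces the triangle inequality?*

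Let $\mathcal C_m$ be the set of matrices $(\xi(X_i,X_j))_{i,j\le m}$ of non-constant real random variables $X_1,\dots,X_m$. Let $\mathcal C_m^{\mathrm c}$ be the subset obtained when every $X_i$ has a continuous distribution function. A *law* is a condition that every matrix of the class satisfies. A list of laws is *complete* if no other matrix satisfies all of them.

**Our Contributions.** We prove that, for all sufficiently large $m$, neither $\mathcal C_m$ nor $\mathcal C^{\mathrm c}_m$ is a Borel set. So no countable list of laws is complete, even if each law may be an arbitrary Borel condition. This covers relaxed triangle inequalities, polynomial inequalities, and implications among them.

We also prove that, for all sufficiently large $m$, the rational matrices in either class form a set that is not hyperarithmetical. In particular, no algorithm enumerates the attainable rational matrices, and none enumerates the unattainable ones.

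The results concern exact values of the asymmetric population coefficient. We do not compute the threshold on $m$.

**Related Work.** Pearson matrices are the positive semidefinite matrices with unit diagonal. For continuous marginals, Kendall matrices form the cut polytope (McNeil et al., 2022). Spearman matrices form a compact convex set, which equals the Pearson set exactly when $m\le 9$ (Devroye and Letac, 2015; Wang et al., 2019; Wang and Zhang, 2026). For $\xi$, exact regions are known that compare it with a second coefficient on a single pair of variables (Ansari and Rockel, 2025; Rockel, 2025). We know of no earlier study of whether its laws can be listed.

Some other finite-dimensional correlation sets are known to be complicated. Membership in sets of quantum correlations of fixed size can be undecidable (Fu et al., 2021). Marginals of stationary random fields can encode tilings and need not form semialgebraic sets (Chazottes et al., 2012; Wang and Navascués, 2017). Those results concern closed sets, which are of course Borel.

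Our proof borrows several ideas. Encoding groups and tilings by random variables comes from the undecidability proofs for conditional independence (Li, 2021, 2023; Kühne and Yashfe, 2022), and our triangular encoding of a group is that of Dowling (1973). Those proofs can refer to tuples of variables, whereas a Chatterjee matrix sees only pairs. Recurrence conditions on tilings were used by Harel (1986) to go beyond the arithmetical hierarchy. Reals were represented in tilings by balanced sequences by Kari (1996). We also use a simulation theorem from symbolic dynamics, stated as Theorem 5.

**Notation.** We write $\mathcal D_m$ for either $\mathcal C_m$ (the *general case*) or $\mathcal C_m^{\mathrm c}$ (the *continuous case*). We write $X\preceq Y$ if $X$ is almost surely a measurable function of $Y$, and $X\equiv Y$ if also $Y\preceq X$. Conditional expectation given $X$ is denoted by $P_X$, and $\|\cdot\|$ is the $L^2$ norm. A *fair bit* is a variable with two equally likely values. Null sets are ignored throughout.

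Let $c(Y)=\mathrm E|F_Y(Y)-F_Y(Y'')|$, where $Y''$ is an independent copy of $Y$. For continuous $Y$ we have $c(Y)=1/3$. If $Y'$ is a conditionally independent copy of $Y$ given $X$, then

$$d(X,Y)=\frac{\mathrm E|F_Y(Y)-F_Y(Y')|}{c(Y)}. \tag{2}$$

This known formula (see Fuchs, 2024) follows by integrating $2\,\mathrm E\operatorname{Var}[\mathbf 1_{\{Y\ge t\}}\mid X]=\mathrm E|\mathbf 1_{\{Y\ge t\}}-\mathbf 1_{\{Y'\ge t\}}|$ against $dF_Y(t)$.

**Organization.** Section 2 states the main construction and derives both theorems from it. Section 3 encodes group actions in Chatterjee matrices. Section 4 encodes tilings in group actions and completes the construction. Section 5 lists open questions.

## 2 No Complete List of Laws

Let $\mathbb N=\{1,2,\dots\}$. A subset of a Cantor space is *effectively closed* if its complement is the union of a recursively enumerable family of cylinders. A set $A\subseteq\{0,1\}^{\mathbb N}$ is *effectively analytic* (lightface $\Sigma^1_1$) if, for some effectively closed $K\subseteq\{0,1\}^{\mathbb N}\times\{0,1\}^{\mathbb N}$,

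$$\theta\in A\iff(\theta,w)\in K\text{ for some }w\text{ with infinitely many ones}. \tag{3}$$

This is the usual definition, with a sequence of integers coded by the gaps between the ones of $w$. We represent $\theta$ by the real number

$$p(\theta)=\frac14+\sum_{n\ge1}\theta_n4^{-n-1}\in\left[\frac14,\frac13\right].$$

The map $p$ is injective and computable.

**Lemma 1.** *Fix either case, and let $A$ be effectively analytic. There exist $m$ and a finite system $\mathcal E_p$ of linear equations in the entries of an $m\times m$ matrix, with rational coefficients and with right-hand sides that are rational polynomials in a parameter $p$, such that for every $\theta$:*

*(i) if some matrix in $\mathcal D_m$ satisfies $\mathcal E_{p(\theta)}$, then $\theta\in A$;*

*(ii) if $\theta\in A$, then some matrix in $\mathcal D_m$ with entries in $\mathbb Q[p(\theta)]$ satisfies $\mathcal E_{p(\theta)}$.*

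The idea is as follows. Linear equations among Chatterjee coefficients can force the underlying probability space to carry a stationary random tiling, and tilings can check effectively closed conditions. The hard part of (3) is "infinitely many ones". For this we use one more equation, which says that a certain triangle is degenerate. It makes a length grow strictly along every row of the tiling until a marked tile is reached. A stationary quantity cannot grow forever, so a mark must appear, although the equation puts no bound on when.

The two theorems follow quickly from the lemma, whose proof occupies Sections 3 and 4.

**Theorem 2.** *For all sufficiently large $m$, neither $\mathcal C_m$ nor $\mathcal C_m^{\mathrm c}$ is a Borel set. Hence neither has a complete countable list of Borel laws.*

*Proof.* Apply Lemma 1 to an effectively analytic set $A$ that is not Borel, such as the set of codes of ill-founded trees (Kechris, 1995, Theorem 27.1). The lemma gives

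$$A=\bigcup_{M}\left\{\theta : M(p(\theta))\in\mathcal D_m\text{ and }M(p(\theta))\text{ satisfies }\mathcal E_{p(\theta)}\right\},$$

where $M$ ranges over the countably many matrices of rational polynomials. If $\mathcal D_m$ were Borel, then $A$ would be Borel.

Finally, a matrix is in $\mathcal D_m$ exactly when repeating its last row and column gives a matrix in $\mathcal D_{m+1}$. So the conclusion passes to all larger sizes. □

**Theorem 3.** *For all sufficiently large $m$, the set of rational matrices in $\mathcal C_m$ is not hyperarithmetical, and the same holds for $\mathcal C_m^{\mathrm c}$.*

*Proof.* Let $I\subseteq\mathbb N$ be a $\Sigma^1_1$ set that is not hyperarithmetical, such as the set of indices of computable ill-founded trees (Rogers, 1967, Chapter 16). Let $\theta^{e}$ be the indicator sequence of $\{e\}$, and apply Lemma 1 to $A=\{\theta^e:e\in I\}$.

The number $p(\theta^e)$ is rational. So $e\in I$ exactly when some rational matrix in $\mathcal D_m$ satisfies $\mathcal E_{p(\theta^e)}$. Thus $I$ is recursively enumerable relative to the set of rational matrices in $\mathcal D_m$, and that set cannot be hyperarithmetical. Larger sizes follow as before. □

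In particular, for such $m$, every sound and effectively axiomatized theory fails to prove the unattainability of some unattainable rational matrix.

## 3 Encoding Group Actions

By an *action* of a countable group $\Gamma$ we mean a measure-preserving action on a standard probability space $(\Omega,\mu)$, which may have atoms. A *ruler* is a non-constant measurable map $U:\Omega\to\mathbb R$ that is injective outside a null set. Then $u=F_U(U)$ is also injective outside a null set. The *displacement* of $g\in\Gamma$ is

$$\Delta_U(g)=\frac{\mathrm E|u\circ g-u|}{c(U)}.$$

A ruler is *uniform* if it is uniformly distributed on $[0,1]$. In that case $\Delta_U(g)=3\,\mathrm E|U\circ g-U|$.

**Lemma 4.** *Fix either case. Let $\Gamma$ be a finitely presented group and let $W\subseteq\Gamma$ be finite. There exist $m$, a finite set $W'\subseteq\Gamma$, a finite system $\mathcal S$ of rational linear equations on $m\times m$ matrices, and rational affine functions $\delta^g_\ell$ of such matrices, for $g\in W$ and $\ell\in\{0,1,2\}$, with the following properties.*

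*(i) If $M\in\mathcal D_m$ satisfies $\mathcal S$, then there is an action of $\Gamma$ with rulers $U_0,U_1,U_2$ such that $\Delta_{U_\ell}(g)=\delta_\ell^g(M)$ for all $\ell$ and all $g\in W$.*

*(ii) For every action of $\Gamma$ with uniform rulers $U_0,U_1,U_2$, some $M\in\mathcal D_m$ satisfies $\mathcal S$ and these same identities. Its entries are rational affine combinations of the numbers $\Delta_{U_\ell}(g)$ with $g\in W'$.*

We will use two equality cases. By (1), $\xi(X,Y)$ is a constant multiple, depending only on $Y$, of $\int\|P_Xv_t\|^2\,dF_Y(t)$, where $v_t=\mathbf 1_{\{Y\ge t\}}-\Pr[Y\ge t]$. As $t$ ranges over any set of full measure, the $v_t$ span a dense subspace of the mean-zero square-integrable functions of $Y$. This gives:

**(P1)** If $X\preceq X'$ and $\xi(X,Y)=\xi(X',Y)$, then $Y$ has the same conditional law given $X$ as given $X'$.

**(P2)** If $\sum_i a_iP_{X_i}$ is an orthogonal projection and $\sum_i a_i\,\xi(X_i,Y)=1$, then this projection fixes every mean-zero square-integrable function of $Y$.

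*Proof of Lemma 4.* Enlarge $W$ so that it contains the identity and the relations $gh=k$ that hold among its elements present $\Gamma$. It suffices to add the generators, their inverses, and all prefixes of the relators and of words for the original elements.

A *frame* is a triple $f=(f_{12},f_{23},f_{13})\in W^3$ with $f_{12}f_{23}=f_{13}$. Let $o=(1,1,1)$. Throughout, $\{i,j,k\}=\{1,2,3\}$, with $j<k$ whenever $jk$ is a subscript. The matrix is indexed by the following variables:

- $U_0,U_1,U_2,Z,N,J,B_1,B_2,B_3$;
- $G^f,G^f_1,G^f_2,G^f_3$, for each frame $f$;
- $H^g_{jk}$, for each $g\in W$ and each $jk$.

Set $(\kappa,\kappa')=(1,\frac13)$ in the general case and $(\kappa,\kappa')=(\frac12,\frac18)$ in the continuous case. Each relation $\preceq$ says that one entry equals $1$. The system $\mathcal S$ consists of the following, for all frames and indices:

(a) $U_\ell\equiv G^o$, $\;B_i\preceq N$, $\;J\preceq N$, and $\xi(G^f,N)=0$.

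(b) $G^f\preceq G^f_i\preceq Z$, $\;\xi(G^f_i,G^f_j)=\xi(G^f,G^f_j)$, and $\sum_i\xi(G^f_i,Z)-2\xi(G^f,Z)=1$.

(c) $\xi(G_i^f,B_i)=\xi(Z,B_i)=\kappa$ and $\xi(G^f_i,J)=\kappa'$.

(d) For $H=H^g_{jk}$: $\;H\preceq Z$, $\;\xi(H,B_j)=\kappa/2$, $\;\xi(H,J)=\xi(Z,J)$, and $G_i^f\preceq H$ whenever $f_{jk}=g$.

We define $\delta^g_\ell=4\,d(H^g_{12},U_\ell)$. We prove (i) in three steps, starting from random variables that satisfy $\mathcal S$.

*Step 1: each frame splits $Z$ as a product.* Fix a frame and drop it from the notation. By (b) and (P1), the $G_i$ are pairwise conditionally independent given $G$. Hence $\sum_iP_{G_i}-2P_G$ is an orthogonal projection. By (P2), it fixes all square-integrable functions of $Z$.

Now condition on a value of $G$, and call the resulting probability space a *fiber*. In almost every fiber, the $G_i$ are pairwise independent. Moreover, every mean-zero square-integrable function of $Z$ is a sum of mean-zero functions of $G_1$, $G_2$ and $G_3$.

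In such a fiber, let $\varphi$ and $\psi$ be bounded mean-zero functions of $G_i$ and $G_j$. The product $\varphi\psi$ is orthogonal to all functions of $G_i$ and all functions of $G_j$, so it is a function of $G_k$. Therefore $\varphi^2\psi^2$ is independent of $G_i$, and

$$\varphi^2\,\mathrm E[\psi^2]=\mathrm E[\varphi^2\psi^2\mid G_i]$$

is constant. If $G_j$ is non-constant, taking $\varphi$ to be a centered indicator shows that $G_i$ is constant or a fair bit. So there are two types of fiber:

- at most one $G_i$ is non-constant;
- all three are fair bits, and each is, as a sign, plus or minus the product of the other two.

By (a), $B_i$ has the same law in every fiber. So $\xi(G_i,B_i)$ is the average of the corresponding coefficients in the fibers. By (c), the sum of the three fiber coefficients has average $3\kappa\ge3/2$. In a fiber of the first type, this sum is at most $1$.

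Let $b_i=1$ if $F_{B_i}(B_i)>1/2$, and $b_i=-1$ otherwise. We claim that in a fiber of the second type each coefficient is at most $\kappa$, with equality only if $G_i\equiv b_i$. This is clear when $\kappa=1$. In the continuous case, the conditional distribution function $\Phi$ of $F_{B_i}(B_i)$, given the bit $G_i$, has density at most $2$. Its mean absolute difference is thus

$$2\int\Phi(1-\Phi)\,dx\ge\int\Phi(1-\Phi)\,d\Phi=\frac16,$$

with equality only for a uniform law on an interval of length $1/2$. The claim follows from (2).

Consequently, almost every fiber is of the second type and has $G_i\equiv b_i$. The variable $Q=(b_1,b_2,b_3)$ does not depend on the frame. It is a function of $N$, so it is independent of $G^f$. We conclude that $Q$ is uniform on four values and that, for every frame,

$$G^f_i\equiv(G^f,b_i),\qquad Z\equiv(G^f,Q). \tag{4}$$

*Step 2: each $H$ merges a fixed pair of values of $Q$.* The bit $b_i$ splits the four values of $Q$ into two pairs, which we call the pairs of *direction* $i$. Let $H=H^g_{jk}$ and let $f_{jk}=g$. Such a frame exists, since $(g,1,g)$ and $(1,g,g)$ are frames. By (d) and (4), once $G^f$ and $b_i$ are given, $H$ either separates the two remaining values of $Q$ or merges them.

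We have $\xi(b_j,B_j)=\kappa=\xi(Z,B_j)$. By (P1), the conditional law of $B_j$ given $Z$ depends only on $b_j$. Hence $\xi(H,B_j)=\kappa\|P_Hb_j\|^2$. The squared norm is the probability that $H$ separates the current pair. By (d), this probability is $1/2$.

The pair $(Q,J)$ is a function of $N$, so it is independent of $G^f$. The conditional law of $J$ given $Z$ therefore depends only on $Q$. Call a pair of values of $Q$ *tied* if this law is the same at both values. By (d) and (P1), $H$ can merge only tied pairs.

The two pairs of direction $i$ cannot both be tied. Otherwise the conditional law of $J$ would depend only on $b_i$, which would give $\xi(G_j^f,J)=0$, contrary to (c). Since merging has probability $1/2$, exactly one pair of direction $i$ is tied. The variable $H$ always merges that pair and always separates the other.

The three tied pairs, one in each direction, form a triangle or a star. A star would make all pairs tied, so they form a triangle. We can thus name the values of $Q$ as $0,1,2,3$ so that the tied pair of direction $i$ is $\{j,k\}$. If $\pi_{jk}$ identifies $j$ with $k$ and makes no other identification, then

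$$H^g_{jk}\equiv(G^f,\pi_{jk}(Q))\quad\text{whenever } f_{jk}=g. \tag{5}$$

*Step 3: the action.* Let $(\Omega,\mu)$ be the real line with the law of $G^o$. By (a), the $U_\ell$ are rulers on it. By (4), $G^f=\phi^f_Q(G^o)$, where each $\phi^f_a$ is an isomorphism from $\mu$ to the law of $G^f$. Define the automorphisms

$$T^f_{jk}=(\phi^f_j)^{-1}\phi^f_k .$$

Then $T^f_{12}T^f_{23}=T^f_{13}$, and each $T^o_{jk}$ is the identity.

Suppose that $f_{jk}=f'_{jk}$. By (5), $G^{f'}$ is the same function of $G^f$ on $\{Q=j\}$ as on $\{Q=k\}$. That is, $\phi_j^{f'}(\phi_j^f)^{-1}=\phi_k^{f'}(\phi_k^f)^{-1}$, or equivalently $T^f_{jk}=T^{f'}_{jk}$. So $T^f_{jk}$ depends only on $jk$ and on the element $f_{jk}$.

The frames $(g,1,g)$ and $(1,g,g)$ show that it does not depend on $jk$ either. The resulting assignment respects every relation $gh=k$ in $W$, so it extends to an action of $\Gamma$.

Finally, draw a conditionally independent copy of $G^o$ given $H^g_{12}$. By (5), with probability $3/4$ the value of $Q$ is unchanged and the copy equals the original. Otherwise the two form, in some order, a pair $(\omega,g\omega)$ with $\omega\sim\mu$. By (2), $d(H^g_{12},U_\ell)=\Delta_{U_\ell}(g)/4$. This proves (i).

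*Proof of (ii).* Take three independent variables: $\omega\sim\mu$, a uniform $Q\in\{0,1,2,3\}$, and $\eta$. Here $\eta=0$ in the general case, and $\eta$ is uniform on $[0,1]$ in the continuous case. For a frame $f$, let $t_0=t_1=1$, $t_2=f_{12}$ and $t_3=f_{13}$, so that $t_j^{-1}t_k=f_{jk}$. Evaluate the rulers at $\omega$, and set

$$N=Q+\eta,\qquad J=\mathbf 1_{\{Q=0\}}+\eta,\qquad B_i=\mathbf 1_{\{Q\in\{0,i\}\}}+\eta,\qquad Z=Q+U_0(\omega),$$

$$G^f=U_0(t_Q\omega),\qquad G^f_i=\mathbf 1_{\{Q\in\{0,i\}\}}+G^f,\qquad H^g_{jk}=\begin{cases}Q+U_0(\omega)&\text{if }Q\ne k,\\ j+U_0(g\omega)&\text{if }Q=k.\end{cases}$$

The point $t_Q\omega$ is independent of $(Q,\eta)$, and (4) and (5) hold. Conditions (a)–(d) follow. For the last equation in (c), note that (2) gives $\xi(Z,J)=1$ in the general case and $\xi(Z,J)=3/8$ in the continuous case. Also $\xi(G^f_i,J)=\xi(Z,J)/3$, because $\mathbf 1_{\{Q=0\}}$ has squared Pearson correlation $1/3$ with $b_i$. The identities for $\delta_\ell^g$ follow as in Step 3.

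It remains to examine the entries. Every variable has the form $\pi(Q)+\zeta$, where $\pi$ is integer-valued and $\zeta$ is $0$, $\eta$, or $U_\ell(t_Q\omega)$ for some $t_0,\dots,t_3\in W$.

Fix two of the variables, $X$ and $Y$, and draw a conditionally independent copy $(Q',\omega',\eta')$ given $X$. The pair $(Q,Q')$ has rational probabilities. Given this pair, $\omega'$ is either independent of $\omega$ or its image under a group element from a fixed finite set. Likewise, $\eta'$ is either equal to $\eta$ or independent of it.

Write $Y=\pi(Q)+\zeta$. Then $F_Y(Y)=\alpha_Q+\gamma_Q\zeta$, with rational $\alpha_a$ and $\gamma_a$, and $c(Y)$ is rational. Condition on $(Q,Q')$.

- If $\pi(Q)\ne\pi(Q')$, then $F_Y(Y)-F_Y(Y')$ has constant sign, so its mean absolute value is rational.
- Otherwise its mean absolute value is $0$, $\gamma_Q/3$, or $\gamma_Q\Delta_{U_\ell}(g)/3$, with $g$ in a finite set $W'$ that does not depend on the action.

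Equation (2) now gives the claim. □

## 4 Encoding Analytic Sets

We now prove Lemma 1. A *Wang cube* is a four-dimensional unit cube with a color on each face. A *tiling* places a cube at each point of $\mathbb Z^4$ so that touching faces have the same color.

The next result belongs to the line of work of Hochman (2009), Durand et al. (2012), and Aubrun and Sablik (2013). It is the case $\mathbb Z^2\times\mathbb Z\times\mathbb Z$ of the cited theorem, after the standard recoding of a sofic shift by Wang cubes.

**Theorem 5** (Theorem 4.2 of Barbieri, 2019)**.** *Let $\mathcal A$ be finite, and let $\mathcal Y\subseteq\mathcal A^{\mathbb Z^2}$ be shift-invariant and effectively closed. There is a finite set $\mathcal T$ of Wang cubes, each labeled by a letter of $\mathcal A$, such that the label configurations of the tilings are exactly the maps $(n_1,n_2,n_3,n_4)\mapsto y(n_1,n_2)$ with $y\in\mathcal Y$.*

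We also need displacements to certify that a set is large. The *support* of an automorphism is the set of points that it moves.

**Lemma 6.** *Let $U$ be a ruler, and let $g$ be an automorphism whose support has measure $b$ and contains no atom.*

*(i) If $b<1$, then $\Delta_U(g)<3/2$.*

*(ii) If $\Omega$ has no atoms, then $\Delta_U(g)\le\frac32b(2-b)$.*

*Proof.* We may assume that $b>0$. Draw $\omega\sim\mu$ and let

$$C=\{U<U(\omega)\},\qquad v=\mu(C),\qquad x=\mu(C\cap\operatorname{supp}g),\qquad z=\min\{x,b-x\}.$$

Then $z\le\min\{v,1-v,b/2\}$. Integrating over thresholds, as in (2), gives

$$\Delta_U(g)=\frac{\mathrm E\,\mu(C\,\triangle\, g^{-1}C)}{2\,\mathrm E[v(1-v)]}\le\frac{\mathrm E[z]}{\mathrm E[v(1-v)]}.$$

If there are no atoms, then $v$ is uniform on $[0,1]$. The denominator is $1/6$ and $\mathrm E[z]\le b/2-b^2/4$, which proves (ii).

For (i), we have $v(1-v)\ge z(1-z)$, so it suffices to show that $\mathrm E[z-3z^2]>0$. On the support of $g$, the variable $x$ is distributed according to Lebesgue measure on $[0,b]$. That part of the expectation equals $b^2(1-b)/4$. Off the support, concavity gives $z-3z^2\ge\min\{0,\,b/2-3b^2/4\}$. The total is therefore at least

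$$(1-b)\min\left\{\frac{b^2}4,\frac{b(1-b)}2\right\}>0. \qquad\square$$

### 4.1 The Construction

Fix $A$ and $K$ as in (3). Consider configurations $y:\mathbb Z^2\to\{0,1\}^3$, viewed as three binary tracks. A one on the third track is a *mark*. For a real $p$, write $p_1=p$ and $p_2=1-p^2$.

Let $\mathcal Y$ be the set of configurations for which there exist $(\theta,w)\in K$ and a $2$-adic integer $\beta$ such that, with $p=p(\theta)$:

**(Y1)** For $\ell=1,2$, every horizontal segment of $n$ cells has between $np_\ell-1$ and $np_\ell+1$ ones on track $\ell$.

**(Y2)** For all $n,k\ge1$: if row $j$ has two marks at distance $k$ and $j\equiv\beta\pmod{2^n}$, then $w_i=1$ for some $n\le i\le k$.

These conditions on $(y,\theta,w,\beta)$ are effectively closed. By compactness, their projection $\mathcal Y$ is effectively closed. It is also shift-invariant, since a vertical shift only translates $\beta$. By (Y1), the configuration $y$ determines $\theta$.

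For every $n$, some row is congruent to $\beta$ modulo $2^n$. So (Y2) has the following consequence.

**(∗)** If every row of $y\in\mathcal Y$ has at least two marks, then $\theta\in A$ and $y$ has no horizontal period.

Indeed, $w$ then has a one beyond every $n$. And a horizontal period $k$ would put two marks at distance $k$ in every row, contradicting (Y2) for $n>k$.

Let $\mathcal T$ be the set of cubes that Theorem 5 gives for $\mathcal Y$. Let $\Gamma$ be generated by four commuting elements $T_1,\dots,T_4$ and by commuting involutions $\tau_t$, $t\in\mathcal T$. For $I\subseteq\mathcal T$, write $\tau_I=\prod_{t\in I}\tau_t$. The remaining relations are

$$T_i\,\tau_{I^+(i,a)}\,T_i^{-1}=\tau_{I^-(i,a)}. \tag{6}$$

Here $I^+(i,a)$ and $I^-(i,a)$ are the sets of cubes whose upper and lower face, respectively, in direction $i$ has color $a$.

Let $s=\tau_{\mathcal T}$. Multiplying (6) over all colors shows that $s$ commutes with every $T_i$. Let $\sigma_0$ be the product of the $\tau_t$ over the unmarked cubes. For $\ell=1,2$, let $\sigma_\ell$ be their product over the cubes with a one on track $\ell$.

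Writing $\Delta_\ell$ for $\Delta_{U_\ell}$, consider the equations

**(E1)** $\Delta_0(\tau_t\tau_{t'})=\Delta_0(\tau_t)+\Delta_0(\tau_{t'})$ for all $t\ne t'$;

**(E2)** $\Delta_0(T_1\sigma_0)=\Delta_0(T_1)+\Delta_0(\sigma_0)$;

**(E3)** $\Delta_0(s)=\frac32$;

**(E4)** $\Delta_\ell(\sigma_\ell)=\frac32p_\ell(2-p_\ell)$ for $\ell=1,2$.

Apply Lemma 4 with $W$ the set of group elements that occur here. The system $\mathcal E_p$ consists of $\mathcal S$ together with (E1)–(E4), where each $\Delta_\ell(g)$ is replaced by $\delta^g_\ell$.

### 4.2 From a Solution to Membership

*Proof of Lemma 1(i).* Let $p=p(\theta)$. Lemma 4 gives an action with rulers that satisfy (E1)–(E4). Let $u=F_{U_0}(U_0)$.

If $h$ is an involution, then $c(U_0)\Delta_0(gh)=\mathrm E|u\circ g-u\circ h|$. Hence $\Delta_0(gh)=\Delta_0(g)+\Delta_0(h)$ holds exactly when

$$u(\omega)\text{ lies weakly between }u(g\omega)\text{ and }u(h\omega)\text{ for almost every }\omega. \tag{7}$$

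*The tiling.* For $t\neq t'$, the intersection of the supports of $\tau_t$ and $\tau_{t'}$ is invariant under both, and their joint orbits are finite. At the point of such an orbit where $u$ is largest, (7) fails. So (E1) makes the supports of the $\tau_t$ disjoint.

Their union $\Omega_1$ is the support of $s$, so it is invariant under the $T_i$. Assign the cube $t$ to the points in the support of $\tau_t$. By (6), the cubes assigned to the points $T^n\omega$, $n\in\mathbb Z^4$, form a tiling for every $\omega\in\Omega_1$. Its labels give a configuration $y_\omega\in\mathcal Y$. By (Y1), the rows of $y_\omega$ are not constant, so $T_1\omega\ne\omega$.

*Every row is marked.* Let $\rho(\omega)=|u(\omega)-u(s\omega)|$. Suppose that $\omega\in\Omega_1$ carries an unmarked cube. The point $s\omega$ carries the same cube, and $\sigma_0$ exchanges the two points. By symmetry, assume that $u(\omega)<u(s\omega)$. Applying (E2) and (7) at both points gives

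$$u(T_1\omega)<u(\omega)<u(s\omega)<u(T_1s\omega).$$

The outer inequalities are strict because $u$ is injective. Since $T_1s=sT_1$, we obtain $\rho(T_1\omega)>\rho(\omega)$.

Consider the set of $\omega\in\Omega_1$ whose forward $T_1$-orbit carries no mark. This set is $T_1$-invariant up to a null set, so $\rho$ and $\rho\circ T_1$ have the same integral over it. It is therefore null. Thus, for almost every $\omega\in\Omega_1$, every row of $y_\omega$ has infinitely many marks.

By (∗), the sequence $\theta_\omega$ determined by $y_\omega$ lies in $A$, and $y_\omega$ has no horizontal period. An atom would have a finite $T_1$-orbit, so $\Omega_1$ contains no atom.

*The parameter is correct.* By (E3) and Lemma 6(i), $\Omega_1$ has full measure. So $\Omega$ has no atoms. By (E4) and Lemma 6(ii), the support of $\sigma_\ell$ has measure at least $p_\ell$.

Let $P=p(\theta_\omega)$. By stationarity and (Y1), the supports of $\sigma_1$ and $\sigma_2$ have measures $\mathrm E[P]$ and $1-\mathrm E[P^2]$. Hence $\mathrm E[P]\ge p$ and $\mathrm E[P^2]\le p^2$. It follows that $\mathrm E[(P-p)^2]\le0$. So $\theta_\omega=\theta$ almost surely, and $\theta\in A$. □

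### 4.3 From Membership to a Solution

*Proof of Lemma 1(ii).* Let $(\theta,w)\in K$, where $w$ has infinitely many ones, and let $p=p(\theta)$. By Lemma 4(ii), it suffices to find an action with uniform rulers that satisfy (E1)–(E4), and whose displacements on $W'$ lie in $\mathbb Q[p]$.

*A stationary tiling.* For $\ell=1,2$, put the symbol $\lfloor(i+1)p_\ell+a_\ell\rfloor-\lfloor ip_\ell+a_\ell\rfloor$ on track $\ell$ of each cell $(i,j)$. Here $a_1,a_2$ are independent and uniform on $[0,1]$.

Independently, draw $\beta$ from the Haar measure on the $2$-adic integers. Let $k_j$ be the least index with $w_{k_j}=1$ that is at least the $2$-adic valuation of $j-\beta$, which is almost surely finite. In row $j$, mark a uniformly random residue class modulo $k_j$, independently across rows.

This defines a shift-invariant law on $\mathcal Y$ under which every row has infinitely many marks. Its lifts to the compact space $\mathcal X$ of tilings form a non-empty compact convex set that the four shifts preserve. By the Markov–Kakutani theorem, some lift is shift-invariant. By (∗), this lift has no atoms.

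*The action.* Let $n:\Gamma\to\mathbb Z^4$ be the homomorphism that sends the $T_i$ to the standard basis and the $\tau_t$ to zero. Fix an integer $L\ge2$ with $L>\|n(g)\|_\infty$ for all $g\in W'$.

Let $\mathcal X'=\mathcal X\times(\mathbb Z/L\mathbb Z)^4\times\mathbb Z$, with a product measure. The first factor carries the lift, the second is uniform, and the third carries any law with full support. Denote the third coordinate by $z$. The group $\mathbb Z^4$ shifts the first factor, translates the second, and fixes $z$.

Let $\Omega=\mathcal X'\times\{\pm1\}$, with an independent fair sign $\varepsilon$. Let $T_i$ act on $\mathcal X'$, and let $\tau_t$ flip $\varepsilon$ exactly when the cube at the origin is $t$. The relations of $\Gamma$ hold. Every $g\in\Gamma$ acts as

$$(x,\varepsilon)\mapsto(T^{n(g)}x,\ \lambda_g(x)\,\varepsilon),$$

where the sign $\lambda_g(x)$ depends only on the tiling.

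An isomorphism $R$ from $\mathcal X'$ to $[0,1]$ with Lebesgue measure gives a uniform ruler $U=(1+\varepsilon R)/2$. Its displacements are

$$\Delta_U(g)=\tfrac32\,\mathrm E\left|R-\lambda_g\cdot R\circ T^{n(g)}\right|. \tag{8}$$

*The rulers.* Let $h(x)\ge0$ be the distance from the origin to the first mark at or after it, in direction $1$. Let $\iota(x)\in\{0,\dots,L^4-1\}$ be the index of the second coordinate of $x$ in a fixed enumeration. Put

$$\chi=z+\iota-L^4h .$$

Reducing modulo $L^4$ shows that $\chi(T^nx)\ne\chi(x)$ whenever $0<\|n\|_\infty<L$. If the origin is unmarked, then $h(T_1x)=h(x)-1$, so $\chi(T_1x)>\chi(x)$.

For $U_0$, let $D=\mathcal X'$. For $U_\ell$ with $\ell=1,2$, let $D$ be the event that the origin has a one on track $\ell$. The measure $q$ of $D$ is $1$ or $p_\ell$, respectively.

Call the level sets of $(\mathbf 1_D,\chi)$ *blocks*. We require $R$ to map each block onto an interval, with the intervals arranged in the lexicographic order of $(\mathbf 1_D,\chi)$. In particular, $R$ maps $D$ onto $[1-q,1]$, so

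$$\mathrm E[R\,\mathbf 1_D]=q-q^2/2 .$$

Any such choices satisfy the equations. By (8), $\Delta_U(\tau_I)$ is three times the integral of $R$ over the event that the cube at the origin is in $I$. This gives (E1), (E3) and (E4). For (E2), we verify (7) with $U_0$. If the origin is marked, then $\sigma_0$ fixes the point and (7) is trivial. Otherwise $R(T_1x)>R(x)$, so $\varepsilon R(x)$ lies between $\varepsilon R(T_1x)$ and $-\varepsilon R(x)$.

*Making the displacements polynomial in $p$.* We are still free to choose $R$ inside each block. For $g\in W'$, let $e_g$ be the sign of $R-\lambda_g\cdot R\circ T^{n(g)}$. If $\lambda_g=-1$ or $n(g)=0$, this sign is determined by $\lambda_g$. Otherwise it is determined by the order of two distinct blocks. So $e_g$ depends neither on the remaining choices nor on $z$. By (8),

$$\Delta_U(g)=\tfrac32\,\mathrm E[R\,k_g],\qquad k_g=e_g-(e_g\lambda_g)\circ T^{-n(g)},$$

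and $k_g$ takes finitely many integer values.

Let $C_1,\dots,C_r$ be the non-null cells of the partition of $D$ generated by the $k_g$, $g\in W'$. These cells do not depend on $z$. Hence each of them meets the block $D\cap\{\chi=0\}$ in positive measure. Fix $R$ on the other blocks of $D$, and let $I_1$ be the interval assigned to this block.

Choose nested intervals $I_1\supset\dots\supset I_r$, where the length of $I_i$ is the measure of the part of $C_i\cup\dots\cup C_r$ in the block. Map the part of $C_i$ in the block onto $I_i\setminus I_{i+1}$, where $I_{r+1}=\emptyset$.

For $i\ge2$, the interval $I_i$ has room to slide inside $I_{i-1}$. Sliding it changes the integral of $R$ over $C_i\cup\dots\cup C_r$ continuously and strictly monotonically. We can therefore place $I_2,\dots,I_r$ in turn so that all these integrals are rational. The integral over $D$ is $q-q^2/2$, so each $\mathrm E[R\,\mathbf 1_{C_i}]$ lies in $\mathbb Q[p]$.

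If $q<1$, treat the complement of $D$ in the same way. Then $\Delta_U(g)\in\mathbb Q[p]$ for all $g\in W'$, as required. □

## 5 Conclusion

The failure of the triangle inequality for the Chatterjee distance cannot be repaired by finding the right axioms. Once the number of variables is large enough, every countable list of Borel laws admits a matrix that no random vector attains, whether or not the marginals are required to be continuous.

Three questions remain. First, our value of $m$ depends on the tile set in Theorem 5 and is presumably very large. It would be interesting to find the least $m$ for which $\mathcal C_m$ is not Borel, and to describe $\mathcal C_3$ exactly.

Second, the construction uses entries equal to $0$ and $1$ in an essential way. It therefore concerns exact laws, and does not address the approximate triangle inequalities that Chierichetti et al. (2025) ask about.

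Third, we read off $\xi(X,Y)$ and $\xi(Y,X)$ separately. We do not know whether Theorem 2 also holds for the symmetric coefficient $\max\{\xi(X,Y),\xi(Y,X)\}$.
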